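# One-Way Functions Separate Noise-Free from Noise-Tolerant On-line Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computational cost of noise in the equivalence query model, where a bounded fraction of the counterexamples may be wrong. We construct a target class that is easy in three respects. Without noise it is learnable in polynomial time with hypotheses from the class. With unlimited computation it is learnable with such hypotheses, from polynomially many counterexamples, at every fixed noise rate below $1/3$. A concept with the fewest errors on any given sample can be found in polynomial time. Nevertheless, if one-way functions secure against polynomial-size circuits exist, then no polynomial-time learner tolerates any positive constant noise rate, even with arbitrary circuits as hypotheses. Under the same assumption, a second construction shows that an efficient learner with $M$ counterexamples cannot in general be made to tolerate the rate $M^{-1+\varepsilon}$. It also separates distribution-free PAC learning from agnostic learning.

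## 1 Introduction

In the equivalence query model [Ang88] a learner searches for an unknown target $T$ in a known class $\mathcal T\subseteq 2^X$. It proposes hypotheses $H_1,H_2,\ldots\subseteq X$, and the environment answers $H_q$ with a counterexample (CE) $x_q$. The CE is *positive* if $x_q\notin H_q$ and *negative* otherwise. It is *correct* if $x_q\in H_q\triangle T$ and *noisy* otherwise. We use the noise model of Auer [Aue00].

**Definition 1.1 (Learning complexity)** *For a deterministic learner $\mathcal A$, let $\mathrm{LC}_{\mathcal A}(\mathcal T,r)$ be the supremum of all $Q$ such that, for some target in $\mathcal T$, the learner can be given $Q$ CEs of which at most $rQ$ are noisy. A learner is proper if its hypotheses belong to $\mathcal T$. The minimum of $\mathrm{LC}_{\mathcal A}(\mathcal T,r)$ over proper learners is $\mathrm{LC}(\mathcal T,r)$.*

Auer proved that rectangles in dimension $d\ge2$ are properly learnable exactly for $r<1/(d+1)$. His polynomial-time algorithm requires $r<1/(2d+1)$, and he suggested a trade-off between learning complexity and noise tolerance. For several other classes, efficient learners were later shown to reach the information-theoretic threshold [ACB98].

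This raises a general question. Suppose that a class is efficiently and properly learnable without noise, and that noise rate $r$ is tolerable in principle. Can rate $r$, or at least a constant fraction of it, be tolerated efficiently? We show that the answer is no if one-way functions exist.

**Definition 1.2 (Efficiency)** *We consider families $(\mathcal T_n)$ in which points and concepts have descriptions of length $\mathrm{poly}(n)$ and membership is decidable in polynomial time. A learner is efficient if, after any $q$ CEs, it outputs a circuit for its next hypothesis in time $\mathrm{poly}(n,q)$. It learns in polynomial time if, in addition, the number of CEs is $\mathrm{poly}(n)$.*

**Remark 1.3** One-way functions are always understood to be secure against polynomial-size circuits. By [HILL99, GGM86] they yield a *pseudorandom function* $F$. This is a polynomial-time computable family of maps $F_s:\{0,1\}^\kappa\to\{0,1\}^\kappa$, $s\in\{0,1\}^\kappa$, such that oracle circuits of polynomial size distinguish $F_s$, for uniform $s$, from a random function only with advantage $\kappa^{-\omega(1)}$. We call $F$ *subexponentially secure* if, for some $0<\alpha\le 1$ and all large $\kappa$, circuits of size $2^{\kappa^\alpha}$ have advantage at most $2^{-\kappa^\alpha}$.

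Logarithms are binary unless written $\ln$.

## 2 Arbitrary hypotheses

With unlimited computation and arbitrary hypotheses, the weighted majority algorithm tolerates every rate below $1/2$ [LW94]. For efficient learners there is a much weaker general method. If a learner receives at most $M$ CEs without noise, restart it after every $M+1$ CEs. Each completed run contains a noisy CE, so for $r<1/(M+1)$ the number of CEs is at most $M/(1-r(M+1))$. Our first theorem shows that the exponent of this rate cannot be improved.

**Theorem 2.1** *Assume that one-way functions exist, and let $0<\varepsilon<1$. There are a family $(\mathcal S_n)$ and a polynomially bounded $M=M(n)\to\infty$ with the following properties.*

1. *Some efficient deterministic learner $\mathcal A$ has $\mathrm{LC}_{\mathcal A}(\mathcal S_n,0)\le M$.*
2. *Every efficient deterministic learner $\mathcal A$ has $\mathrm{LC}_{\mathcal A}(\mathcal S_n,M^{-1+\varepsilon})=n^{\omega(1)}$.*
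3. *The family is PAC learnable in polynomial time under arbitrary distributions. If the labels may be changed on a fraction $M^{-1+\varepsilon}$ of the domain, then no polynomial-time algorithm learns it to any constant error below $1/2$, even under the uniform distribution.*

Separations of this kind are known from specific assumptions, such as the hardness of noisy parities [BFKL93] or of lattice problems [Tie23]. We know of no earlier one from one-way functions alone in which the noise-free learner is distribution-free.

## 3 Hypotheses from the target class

Such separations do not answer the question of the introduction, because the hard noise rate may lie above the threshold for proper learning. For parities of $d$ variables, for example, that threshold is $1/(d+1)$, and restarting already attains it.

Our main result concerns a family $(\mathcal T_n)$ that is built from a function $F$ in Section 5. The first three theorems hold for every polynomial-time computable $F$.

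**Theorem 3.1** *There is an efficient, deterministic and proper learner $\mathrm{LK}$ with $\mathrm{LC}_{\mathrm{LK}}(\mathcal T_n,0)\le \mathrm{poly}(n)$.*

**Theorem 3.2** *For all $r<1/3$,*
$$\mathrm{LC}(\mathcal T_n,r)\le\frac{12\ln|\mathcal T_n|}{(1-3r)^2}\le\frac{\mathrm{poly}(n)}{(1-3r)^2}.$$
*For all large $n$, $\mathrm{LC}(\mathcal T_n,1/3)=\infty$.*

**Theorem 3.3** *Given any labelled sample, a concept of $\mathcal T_n$ with the fewest errors on it can be computed in polynomial time.*

**Theorem 3.4** *Let $F$ be pseudorandom, let $d\ge2$ be a fixed integer, and let $\mathcal A$ be any efficient learner, possibly randomized and not necessarily proper. There is an environment, with a random target from $\mathcal T_n$, such that with probability $1-o(1)$*

- *$\mathcal A$ receives at least $n^{d-1}$ CEs, and*
- *for every $q$, at most $n^{-1/(2d)}q$ of the first $q$ CEs are noisy.*

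*If $F$ is subexponentially secure, the same holds for $d=\lfloor \log n/(C\log\log n)\rfloor$, where $C$ depends only on $F$.*

Thus, for pseudorandom $F$, the noise threshold of $(\mathcal T_n)$ is $1/3$ for unbounded proper learners and $0$ for polynomial-time learners. At every constant rate $r>0$ an efficient learner needs $n^{\omega(1)}$ CEs. Under subexponential security it needs $n^{\Omega(\log n/\log\log n)}$.

The result carries over to on-line prediction, where the learner sees a point, predicts its label, and is then told the label.

**Corollary 3.5** *Let $F$ be pseudorandom and $d\ge 2$ fixed. There is an efficiently samplable sequence of $Z=n^d$ labelled points on which every polynomial-time predictor makes at least $(1/2-o(1))Z$ mistakes in expectation, while the best concept of $\mathcal T_n$ makes $o(Z)$.*

So a polynomial-time mistake-bounded learner and polynomial-time error minimization together do not give polynomial-time agnostic on-line learning. The known reduction from the agnostic to the noise-free case takes exponential time [BPS09]; see [AHR26] for bounds in terms of the VC dimension. Hazan and Koren [HK16] showed in an oracle model that error minimization alone does not suffice.

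The closest earlier construction is Blum's [Blu94]. From one-way functions he obtained a class that is PAC learnable but hard to learn on-line, already without noise. We borrow his device of letting a point carry pseudorandom keys that determine all points on one side of it. Placing an encoded key in the examples is also an earlier idea [DGR99, BHMS26].

The additional difficulty here is that *every* long sequence of correct CEs must give a key away, while some sequence with very few noisy CEs must hide it. We achieve this by encoding a key in the small set of positions that its concept omits. A noisy environment fills in these positions and thereby erases the encoding.

## 4 A code for keys

We call $s\in\{0,1\}^\kappa$ a *key* and $t\in\{0,1\}^\lambda$ an *index*. Indices are identified with the integers $0,\ldots,2^\lambda-1$ and are padded with zeros when used as arguments of $F_s$.

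**Lemma 4.1** *For every integer $u\ge2$ there is a constant $c$ with the following property. For all powers of two $\lambda,D\ge2$ there are integers*
$$\lambda\le\kappa\le(D\lambda)^c,\qquad 2\le\ell\le D^{u/(u-1)}\lambda^c,\qquad P\le(D\lambda)^c$$
*and a relation "key $s$ drops index $t$" such that:*

1. *Each index is dropped by at most a fraction $1/D$ of the keys.*
2. *From any set $I$ of $\ell$ indices one can compute at most $P$ keys that include every key dropping no element of $I$.*

*Deciding the relation and computing these keys take deterministic time $(D\lambda)^{O(1)}$.*

The proof combines hashing with the codes of Parvaresh and Vardy [PV05]. Its interpolation step follows Guruswami, Umans and Vadhan [GUV09].

### 4.1 Construction

Put $m=3u-1$. Let $\gamma$ be the power of two with $2m\lambda\le\gamma<4m\lambda$, and let $N$ be the least power of two with
$$N^{u-1}\ge4\lambda D\gamma^m. \tag{4.1}$$
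Set
$$h=N/\gamma,\qquad R=ND,\qquad \ell=8R\gamma^m,\qquad P=Rh^m .$$
By (4.1), $h\ge2$ is an integer and $R\le N^u$.

Let $\mathbb F$ and $\mathbb K$ be the fields with $N$ and $N^u$ elements, and identify $\mathbb F^{m+1}$ with $\mathbb K^3$. Let $\pi$ map an element of $\mathbb K$ to its first $\log R$ bits. For an index $t$ let $g_t\in\mathbb K[Y]$ be the polynomial of degree less than $\lambda$ whose coefficients are the bits of $t$. Define
$$\phi_t(y,a,b)=\pi\bigl(a\,g_t(y)+b\bigr),\qquad (y,a,b)\in\mathbb K^3 .$$

Fix an irreducible $\rho\in\mathbb F[Y]$ of degree $\lambda$. For $f\in\mathbb F[Y]$ of degree less than $\lambda$ put $f_i=f^{h^i}\bmod\rho$ and
$$\Gamma(f)=\{(z,f_0(z),\ldots,f_{m-1}(z)):z\in\mathbb F\}.$$

A key is a pair $(f,\beta)$ with $\beta\in\{0,1\}^{\log R}$, so that $\kappa=\lambda\log N+\log R$. It **drops** $t$ if $\beta\in\phi_t(\Gamma(f))$.

### 4.2 Proof of Lemma 4.1

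The size bounds follow from $N\le2(4\lambda D\gamma^m)^{1/(u-1)}$. For given $f$ and $t$, at most $N$ of the $R$ values of $\beta$ cause a drop. This proves the first statement.

For the second statement we treat each $\beta$ separately. Let
$$U=\{v\in\mathbb F^{m+1}:\phi_t(v)\ne\beta\text{ for all }t\in I\}.$$
The key $(f,\beta)$ drops no element of $I$ exactly if $\Gamma(f)\subseteq U$.

**Proposition 4.2** $|U|<(N/2)h^m$.

**Proof.** Choose $v=(y,a,b)$ uniformly and let $\xi$ count the $t\in I$ with $\phi_t(v)=\beta$. Then $\mathbf E\xi=\ell/R$.

For $t\neq t'$ the event $g_t(y)=g_{t'}(y)$ has probability at most $\lambda/N^u$. Given any $y$ outside this event, $\phi_t(v)$ and $\phi_{t'}(v)$ are independent and uniform. Hence $\operatorname{Var}\xi\le\ell/R+\ell^2\lambda/(N^uR)$. By Chebyshev's inequality and (4.1),
$$\Pr[\xi=0]\le\frac R\ell+\frac{\lambda R}{N^u}\le\frac{3}{8\gamma^m}.$$
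Multiplying by $N^{m+1}=N\gamma^mh^m$ gives the claim. □

**Proposition 4.3** *There are fewer than $h^m$ polynomials $f$ with $\Gamma(f)\subseteq U$, and they can be found in time $(D\lambda)^{O(1)}$.*

**Proof.** By Proposition 4.2, linear algebra gives a nonzero polynomial $\Psi(Y,Y_0,\ldots,Y_{m-1})$ that vanishes on $U$, has degree less than $N/2$ in $Y$, and has degree less than $h$ in every $Y_i$. Since $\rho$ has no root in $\mathbb F$, we may divide $\Psi$ by $\rho(Y)$ until it is no longer divisible.

If $\Gamma(f)\subseteq U$, then $\Psi(Y,f_0(Y),\ldots,f_{m-1}(Y))$ has $N$ roots and degree less than $N/2+mh\lambda\le N$. It is therefore zero. Consequently $f$, as an element of the field $\mathbb F[Y]/(\rho)$, is a root of
$$\Psi^*(W)=\Psi(Y,W,W^h,\ldots,W^{h^{m-1}})\bmod\rho .$$
Distinct monomials in the $Y_i$ become distinct powers of $W$, and $\rho$ does not divide $\Psi$. So $\Psi^*$ is nonzero, and its degree is less than $h^m$.

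In characteristic two, irreducible polynomials and roots can be computed in deterministic polynomial time [Sho90, Ber70]. □

Running through the $R$ values of $\beta$ completes the proof of Lemma 4.1.

## 5 The target class

Call a pair $(\lambda,d)$ *admissible* for $n$ if $\lambda\ge\max\{2,\log n\}$ is a power of two, $d\ge1$, and $\lambda^d\le n$. Fix such a pair and apply Lemma 4.1 with $u=2$ and $D=\lambda$. We use only the indices $0,\ldots,n-1$.

A *list* is a sequence $L=(s_0,\ldots,s_{k-1})$ of $k=|L|<n$ keys, possibly empty. Its prefix of length $t$ is $L|t$. Define
$$X_0=\{0,1\}^\kappa,\qquad X_j=\{\text{lists}\}\times X_{j-1}.$$
The *fibre* of a set $T\subseteq X_j$ over $L$ is $T[L]=\{x:(L,x)\in T\}$.

**Definition 5.1 (Sealed sets)** *For a key $s$ let $C_0(s)=\{s\}$, and let*
$$C_j(s)=\bigcup_{\substack{0\le t<n\\ s\text{ does not drop }t}}\{(F_s(0),\ldots,F_s(t-1))\}\times C_{j-1}(F_s(t)).$$

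In a sealed set everything is derived from one key. A general concept may list its keys explicitly.

**Definition 5.2 (Concepts)** *The class $\mathcal U_0$ consists of $\emptyset$ and the singletons of $X_0$. The class $\mathcal U_j$ consists of the sets*
$$\langle L,A,T'\rangle=\bigl(\{L\}\times T'\bigr)\ \cup\ \bigcup_{t\in A}\{L|t\}\times C_{j-1}(s_t),$$
*where $L=(s_0,\ldots,s_{k-1})$ is a list, $A\subseteq\{0,\ldots,k-1\}$ and $T'\in\mathcal U_{j-1}$.*

*The domain of $\mathcal T_n$ is the disjoint union of the sets $X_d$ over all admissible pairs $(\lambda,d)$. We call these sets components. The class $\mathcal T_n$ is the union of the corresponding classes $\mathcal U_d$.*

There are at most $\log^2n$ components, and $\lambda\le n$, $d\le\log n$. So descriptions have length $\mathrm{poly}(n)$. A membership test descends through $d$ levels and evaluates $F$ at most $n$ times on each.

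**Proposition 5.3** *Let $j\ge1$ and $T\in\mathcal U_j$.*

(a) *The class $\mathcal U_j$ contains $\emptyset$, all singletons and all sealed sets $C_j(s)$. Every fibre of $T$ belongs to $\mathcal U_{j-1}$.*

(b) *Of any two lists with nonempty fibres, one is a prefix of the other.*

(c) *If $T[L]\neq\emptyset$ and $L=(s_0,\ldots,s_{k-1})$, then $T[L|t]$ is $\emptyset$ or $C_{j-1}(s_t)$ for every $t<k$.*

**Proof.** For (a) use induction. The empty set and the singletons arise with $A=\emptyset$. To obtain $C_j(s)$, take $L=(F_s(0),\ldots,F_s(n-2))$ and let $A$ consist of the undropped indices below $n-1$. Take $T'=\emptyset$ if $s$ drops $n-1$, and $T'=C_{j-1}(F_s(n-1))$ otherwise.

Now write $T=\langle L^*,A,T'\rangle$. Every fibre is empty, sealed, or equal to $T'$, and every list with a nonempty fibre is a prefix of $L^*$. The remaining claims follow. □

The description of $C_j(s)$ given in this proof is computable from $s$ in polynomial time.

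## 6 The algorithm LK (Proof of Theorem 3.1)

Algorithm LK first proposes $\emptyset$. The CE identifies the component of the target, and LK continues with the procedure $\mathrm{LK}_d$ for that component. Procedure $\mathrm{LK}_0$ proposes $\emptyset$ and then, after a CE $x$, proposes $\{x\}$.

**Procedure $\mathrm{LK}_j$, $j\ge1$:**

*Initialization*

- Propose $\emptyset$. On a CE $(L',x)$ set $L:=L'$ and $I:=\{|L|\}$, and start a copy of $\mathrm{LK}_{j-1}$.

*Hypothesis*

- Propose $\langle L,\,I\setminus\{|L|\},\,H'\rangle$, where $H'$ is the current hypothesis of the copy.

*Update after a CE $(L',x)$*

- If $L'=L$, pass $x$ to the copy.
- Otherwise add $|L'|$ to $I$. If $|L'|>|L|$, also set $L:=L'$ and replace the copy by a fresh one.

*Guessing*

- When $|I|$ first equals $\ell$, compute the keys of Lemma 4.1 for $I$. Propose $C_j(s)$ for each of these keys in turn and discard the CEs. Then resume.

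All hypotheses are proper and computable in polynomial time.

**Lemma 6.1** *Let $\Lambda=2\ell+P$. Without noise, $\mathrm{LK}_j$ receives at most $\Lambda^j$ CEs if the target is sealed, and at most $1+3jn\Lambda^j$ CEs for any target in $\mathcal U_j$.*

By Lemma 4.1, $\Lambda\le\lambda^{c'}$ for an absolute constant $c'$. Admissibility gives $\Lambda^d\le n^{c'}$, so the lemma implies Theorem 3.1.

### 6.1 Analysis and proof of Lemma 6.1

The case $j=0$ is clear. For $j\geq 1$ and target $T$, the following invariant holds after initialization:
$$\max I=|L|\qquad\text{and}\qquad T[L|t]\ne\emptyset\ \text{ for all }t\in I .$$

To see that it is preserved, consider a hypothesis outside the guessing step. By Proposition 5.3(c) it agrees with $T$ over $L|t$ for all $t\in I\setminus\{|L|\}$. Over all other lists except $L$ it is empty. Hence a CE with $L'\ne L$ is positive. By Proposition 5.3(b), $L'$ is a prefix or an extension of $L$, and thus $|L'|\notin I$. So the invariant is preserved and $I$ grows.

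Each copy receives correct CEs for its own target $T[L]\in\mathcal U_{j-1}$.

Suppose that $T=C_j(s)$. Then all nonempty fibres are sealed, and $s$ drops no element of $I$. Learning therefore ends in the guessing step at the latest. By induction the number of CEs is at most
$$\ell+\ell\Lambda^{j-1}+P\le\Lambda^j .$$

Now let $T$ be arbitrary. At most $n$ CEs enlarge $I$, and at most $P$ are spent on guessing. A copy is replaced only after a positive CE with a longer list. By Proposition 5.3(c) its target was then sealed, so it received at most $\Lambda^{j-1}$ CEs. Only the last copy needs the general bound. The total is at most
$$n+P+n\Lambda^{j-1}+1+3(j-1)n\Lambda^{j-1}\le1+3jn\Lambda^j .\qquad\square$$

## 7 The noise threshold and the off-line problem

### 7.1 Proof of Theorem 3.2

An *example* is a point with a label. A set of examples is *realizable* if some concept agrees with all of them.

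**Lemma 7.1** *If every subset of at most three examples of a set $S$ is realizable in $\mathcal T_n$, then so is $S$.*

**Proof.** We first prove this for $\mathcal U_j$ by induction. If $S$ has no positive example, take $\emptyset$. Otherwise, for $j=0$, all positive examples are the same point, this point is not also negative, and its singleton works.

For $j\ge1$ choose a positive example $p$ whose list $L=(s_0,\ldots,s_{k-1})$ is longest. By Proposition 5.3(b), applied to pairs, the lists of all positive examples are prefixes of $L$. Let $A$ be the set of $t<k$ such that some positive example $p_t$ has list $L|t$.

Let $e$ be any example with list $L|t$, where $t\in A$. By Proposition 5.3(c), a concept agreeing with $p,p_t,e$ has the fibre $C_{j-1}(s_t)$ over $L|t$. So this fibre agrees with $e$.

The examples with list $L$ agree with some $T'\in\mathcal U_{j-1}$, by Proposition 5.3(a) and induction. All remaining examples are negative. Hence $\langle L,A,T'\rangle$ realizes $S$.

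For $\mathcal T_n$, realizability of pairs puts all positive examples in one component. Apply the statement just proved to the examples of that component. □

In the terminology of [BCGS02, HLM21], the strong consistency dimension, or dual Helly number, is at most three. We combine the halving argument of [BCGS02] with the weights of [LW94].

Put $\eta=(1-3r)/2$. Every concept starts with weight 1, and its weight is multiplied by $1-\eta$ whenever it contradicts the label asserted by a CE. Call an example *safe* if the concepts contradicting it carry less than a third of the total weight. Any three safe examples are realizable. By Lemma 7.1 the learner can therefore propose a concept that agrees with all safe examples.

The example asserted by the next CE is not safe, so the total weight is multiplied by at most $1-\eta/3$. After $Q$ CEs, of which at most $rQ$ are noisy,
$$(1-\eta)^{rQ}\le|\mathcal T_n|\,(1-\eta/3)^Q .$$
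Using $\ln(1-\eta)\ge-\eta/(1-\eta)$ we get
$$\ln|\mathcal T_n|\ge Q\eta\Bigl(\frac13-\frac r{1-\eta}\Bigr)\ge\frac{Q\eta^2}3 ,$$
which is the upper bound.

For large $n$ there is a component with $d=2$. By Lemma 4.1, some key $s$ leaves at least two of the indices $0,\ldots,n-1$ undropped. So $C_1(s)$ contains distinct points $x,x'$. Consider the three examples
$$((s),x)\text{ positive},\qquad((\,),x)\text{ positive},\qquad((\,),x')\text{ negative}.$$
By Proposition 5.3(c) they are not realizable. Each pair of them is realized by one of
$$\langle(s),\{0\},\{x\}\rangle,\qquad\langle(s),\emptyset,\{x\}\rangle,\qquad\langle(\,),\emptyset,\{x\}\rangle .$$

As in the lower bound of [Aue00], the environment always returns one of the three examples that the hypothesis contradicts. After $Q$ steps one of them has been used at most $Q/3$ times. For a target realizing the other two, at most $Q/3$ CEs are noisy. Since $Q$ is arbitrary, $\mathrm{LC}(\mathcal T_n,1/3)=\infty$. □

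### 7.2 Proof of Theorem 3.3

We try every component, so it suffices to treat $\mathcal U_j$. For $j=0$ we try $\emptyset$ and the singletons of the sample points.

Let $j\ge1$ and $T\in\mathcal U_j$. If $T$ is empty over every list in the sample, it can be replaced by $\emptyset$. Otherwise let $L$ be the longest list in the sample with $T[L]\neq\emptyset$. By Proposition 5.3, $T$ agrees on the sample with $\langle L,A,T[L]\rangle$ for some $A$.

So we need only try $\emptyset$ and the lists $L$ that occur in the sample. For a given $L$, the error count is a sum over fibres. For each $t<|L|$ we choose the better of $\emptyset$ and $C_{j-1}(s_t)$. Over $L$ we solve the problem for $\mathcal U_{j-1}$ recursively.

There is one recursive call for each list in the sample, and these calls receive disjoint subsamples. Thus each example takes part in one call per level, and the total time is polynomial. □

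## 8 A lower bound for efficient learners (Proof of Theorem 3.4)

In the subexponential case take $C=\max\{11,3/\alpha\}$, so that $n^{1/d}\ge(\log n)^C$. In both cases let $\lambda$ be the largest power of two not exceeding $n^{1/d}$. The pair $(\lambda,d)$ is admissible for large $n$. Put
$$Z=n^d,\qquad w=\lceil2\log Z\rceil,\qquad r=n^{-1/(2d)} .$$

The target is $T=C_d(s)$ for a uniform key $s$. Derive further keys by $s_{(\,)}=s$ and
$$s_{t_1\ldots t_i}=F_{s_{t_1\ldots t_{i-1}}}(t_i).$$
An *address* is a tuple $\tau=(t_1,\ldots,t_d)\in\{0,\ldots,n-1\}^d$. Its point is
$$x(\tau)=(L_1(\tau),\ldots,L_d(\tau),s_\tau),\qquad L_i(\tau)=(s_{t_1\ldots t_{i-1}t})_{0\le t<t_i}.$$
Let $\bar x(\tau)$ be the same point with the last bit of $s_\tau$ flipped.

Call $\tau$ *dropped* if $s_{t_1\ldots t_{i-1}}$ drops $t_i$ for some $i$. By Definition 5.1, $x(\tau)\in T$ exactly if $\tau$ is not dropped. The point $\bar x(\tau)$ is never in $T$.

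**Adversary strategy:** Visit the $Z$ addresses once each, in lexicographic order. At address $\tau$, with current hypothesis $H$:

1. If $x(\tau)\notin H$, give the CE $x(\tau)$.
2. Otherwise, if $\bar x(\tau)\in H$, give the CE $\bar x(\tau)$.
3. Otherwise *skip* $\tau$.

A CE can be noisy only at a dropped address. The strategy never consults the dropping relation, and so it uses the key $s$ only through the values of $F_s$.

### 8.1 Analysis

The whole interaction can be simulated by circuits of size $n^{O(d)}$. Let $\mu$ be the largest advantage against $F$, at key length $\kappa$, of an oracle circuit of size $n^{ad}$. Here $a$ is a constant large enough for the simulations below.

For fixed $d$ we have $n\le(2\kappa)^d$. In the subexponential case we have $\kappa^\alpha\ge\frac12\log^3n$. In both cases it follows that
$$dZ\mu\to0 . \tag{8.1}$$

**Proposition 8.1** *Fix $\tau$ and $0\le i\le d$. The tests used below distinguish $(L_1(\tau),\ldots,L_i(\tau),s_{t_1\ldots t_i})$ from independent uniform keys with advantage at most $d\mu$.*

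**Proof.** For $0\le k\le i$ consider the distribution in which the first $k$ lists and the key $s_{t_1\ldots t_k}$ are uniform and independent, and everything after them is derived from this key. The case $k=0$ is the true distribution, and the case $k=i$ is uniform.

Distributions $k$ and $k+1$ differ only in the origin of $L_{k+1}(\tau)$ and $s_{t_1\ldots t_{k+1}}$. In the former they are the values at $0,\ldots,t_{k+1}$ of $F$ under a uniform key that is used nowhere else. In the latter they are the values of a random function. So each step costs at most $\mu$. □

**Proposition 8.2** *With probability $1-o(1)$, no $w$ consecutive addresses are all skipped.*

**Proof.** The lists of $\tau$ determine $x(\tau')$, efficiently, for every earlier address $\tau'$. Indeed, let $i$ be the first coordinate in which the two differ. The first $i-1$ lists coincide, and $L_i(\tau')$ is a prefix of $L_i(\tau)$. The key $s_{t'_1\ldots t'_i}$ occurs in $L_i(\tau)$, and the rest of $x(\tau')$ is derived from it.

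So the entire interaction before $\tau$, including the current hypothesis $H$, can be computed from the lists of $\tau$ and the learner's coins.

Fix a starting address, and let $p_k$ be the probability that the first $k$ addresses from there on are skipped. Let $\tau$ be the $k$-th of them, and replace all keys in $x(\tau)$ by uniform ones. By Proposition 8.1 this changes $p_k$ and $p_{k-1}$ by at most $d\mu$ each.

After the replacement, $s_\tau$ is independent of the lists and the coins. Given these, $x(\tau)$ and $\bar x(\tau)$ are exchangeable, so $\tau$ is skipped with conditional probability at most $1/2$. Hence
$$p_k\le\tfrac12p_{k-1}+\tfrac32d\mu ,$$
and therefore $p_w\le2^{-w}+3d\mu$. Summing over the starting addresses gives at most $1/Z+3dZ\mu=o(1)$. □

**Proposition 8.3** *With probability $1-o(1)$, for every $z\le Z$ at most $rz/w$ of the first $z$ addresses are dropped.*

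**Proof.** The dropping relation is efficiently decidable. By Lemma 4.1, Proposition 8.1 and (8.1), a fixed address is dropped with probability at most
$$d\,(1/\lambda+d\mu)\le2d/\lambda. \tag{8.2}$$

Let $y<2Z$ be a power of two. By Markov's inequality, more than $ry/(2w)$ of the first $\min\{y,Z\}$ addresses are dropped with probability at most $4dw/(\lambda r)$. There are at most $w$ such values of $y$. So the probability that this happens for any of them is at most
$$\frac{4dw^2}{\lambda r}\le8dw^2n^{-1/(2d)}=o(1).$$
In the subexponential case the last step uses $dw^2=O(\log^5n)$ and $C\ge11$.

For a given $z$, use the power of two with $z\le y<2z$. □

Suppose that both events hold. By Proposition 8.2 there are at least $\lfloor Z/w\rfloor\ge n^{d-1}$ CEs, and the first $q$ of them arise within the first $\min\{qw,Z\}$ addresses. By Proposition 8.3 at most $rq$ of these addresses are dropped. This proves Theorem 3.4.

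**Remark 8.4** The construction shows why hindsight does not help. A key $s_{t_1\ldots t_i}$ may appear in a later point, and the learner can then tell which CEs that key made noisy. By that time the adversary has left all addresses beginning with $t_1\ldots t_i$.

### 8.2 Proof of Corollary 3.5

For each address in lexicographic order, toss a fair coin and present either $x(\tau)$ with label 1 or $\bar x(\tau)$ with label 0.

The earlier rounds are computable from the lists of $\tau$ and the earlier coins. If $s_\tau$ were uniform and independent of the lists, the label would be independent of everything the predictor sees. By Proposition 8.1 each prediction is thus wrong with probability at least $1/2-d\mu$.

The concept $C_d(s)$ errs only at dropped addresses. By (8.2) their expected number is $o(Z)$. □

## 9 Proof of Theorem 2.1

Choose $u$ with $1/(u-1)\le\varepsilon/4$, and let $c$ be the constant of Lemma 4.1. Let $\lambda\ge2$ be the least power of two that is at least $n$, and put $D=\lambda^{\lceil8c/\varepsilon\rceil}$. Write $b_s(t)$ for the first bit of $F_s(t)$. The class $\mathcal S_n$ consists of the sets
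$$T_s=\{t\in\{0,1\}^\lambda:\ b_s(t)=1\text{ and }s\text{ does not drop }t\}.$$

*Statement 1.* The learner proposes the set of CEs received so far, until there are $\ell$ of them. They are distinct, and the key of the target drops none of them. Lemma 4.1 yields at most $P$ candidate keys that include this key. From then on the learner proposes the majority vote of the candidates not yet contradicted. It receives at most $M=\ell+\lceil\log P\rceil$ CEs in total.

For large $n$ we have $M\le D^{1+\varepsilon/2}$, so that $r=M^{-1+\varepsilon}$ satisfies
$$rD\ge D^{\varepsilon/2}\to\infty. \tag{9.1}$$

*Statement 2.* Let $Z$ be any polynomial in $n$, and choose $s$ uniformly. The environment runs through $t=0,\ldots,Z-1$ and gives $t$ as a CE whenever the current hypothesis disagrees with $b_s(t)$. Let $Q$ be the number of CEs and $Q'$ the number of noisy ones.

The interaction needs only oracle access to $F_s$. With a random function in its place, each $t$ would be a CE with probability $1/2$. Hence $\mathbf EQ\ge(1/2-o(1))Z$. Only dropped indices can be noisy, so $\mathbf EQ'\le Z/D$.

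By (9.1), $\mathbf E[Q-Q'/r]\ge Z/3$ for large $n$. For some key we therefore have both $Q\ge Z/3$ and $Q'\le rQ$.

*Statement 3.* PAC learnability follows from statement 1 by the standard conversion [Ang88]. By (9.1) and Markov's inequality, with probability $1-o(1)$ the labels $b_s$ differ from $T_s$ on at most a fraction $r$ of the domain.

Suppose that a polynomial-time learner reached a constant error below $1/2$ from these labels, with constant success probability. Testing its hypothesis on fresh uniform points would then distinguish $F_s$ from a random function. □

## 10 Conclusion

If one-way functions exist, the noise rate that a class permits in principle can be far from the rate that polynomial-time learners tolerate. For our main class these rates are $1/3$ and $0$, although noise-free proper learning and off-line error minimization both take polynomial time.

The classes are artificial, and we claim nothing about rectangles or other natural classes. The lower bound for the main class is superpolynomial, and quasi-polynomial under subexponential security; we do not show that it is optimal. We also leave open whether a gap can occur when the threshold for proper learning is $1/2$.
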